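# Density Estimation from Unweighted Nearest-Neighbor Graphs on Unknown Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax exponent for estimating a density from the unweighted directed $k$-nearest-neighbor graph of $n$ samples on an unknown closed manifold. The manifold has dimension $d\ge2$, and its metric and the density have smoothness $\beta\ge2$. Once $k$ exceeds a power of $\log n$, the optimal entrywise error for the log-density is $n^{-\frac1d\min\{1,\,\beta(d-2)/(2\beta+d-2)\}}$, up to powers of $k$. Thus graphs of polylogarithmic degree allow a polynomial rate exactly when $d\ge3$, and this rate is slower than the classical one. On surfaces, estimation is consistent, but the error is at least an inverse power of $k$. The upper bound is attained by solving a Laplacian system driven by the in-degrees and smoothing the solution.

## 1 Introduction

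Let $(\mathcal M,g)$ be a closed connected Riemannian manifold of dimension $d\ge2$. Draw $X_1,\dots,X_n$ independently from a density $p$ with respect to its volume. We observe only the adjacency matrix
$$A_{ij}=\mathbb 1\{X_j\text{ is one of the }k\text{ nearest neighbors of }X_i\},$$
where neighbors are determined by geodesic distance. The manifold, the positions and the edge lengths are hidden. The target is $\theta=\log p$ at the sample points. Rescaling $g$ leaves the graph unchanged, so $\theta$ is identifiable only up to an additive constant.

**Definition 1.** For $\beta\ge2$, the class $\mathcal P(d,\beta,K)$ consists of the triples $(\mathcal M,g,p)$ with an atlas of at most $K$ charts on $(-2,2)^d$ such that:

- the images of $(-1,1)^d$ cover $\mathcal M$, and the transition maps have $C^{\beta+1}$ norm at most $K$;
- in every chart, $K^{-1}I\preceq g\preceq KI$, and $g$ and $\theta$ have $C^\beta$ norm at most $K$.

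Density estimation from an unweighted neighbor graph was posed by von Luxburg and Alamgir [LA13]. They asked whether sparse graphs retain the necessary information, and they asked for lower bounds. The difficulty is one of signal size. Across an edge, $\theta$ changes by about $(k/n)^{1/d}$, while local counts have relative fluctuations of order $k^{-1/2}$. Published guarantees take $k$ polynomially large, so that the signal dominates on each edge. We consider the opposite regime, in which many dependent measurements must be averaged on a geometry that is itself unknown.

### 1.1 Main contributions

Define
$$\rho_n=n^{-\frac1d\min\left\{1,\ \frac{\beta(d-2)}{2\beta+d-2}\right\}}.$$
For $\log^{C_0}n\le k\le n^{c_0}$, we prove two results.

1. A polynomial-time estimator has entrywise error at most $k^C\rho_n$, uniformly over $\mathcal P(d,\beta,K)$. When $d=2$, its error is at most $k^{-1/6}$ (Theorem 1 and Corollary 1).
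2. Every estimator has error at least $k^{-C}\rho_n$, with constant probability, on some member of the class (Theorem 2).

For polylogarithmic $k$, the bounds match up to logarithmic factors. For example, when $d=3$ and $\beta=2$, the rate is $n^{-2/15}$. The classical rate with observed positions is $n^{-2/7}$.

### 1.2 Related works

The estimator of [LA13] integrates local gradient estimates along shortest paths, and its analysis is complete in dimension one. Hashimoto, Sun and Jaakkola [HSJ15] use the stationary distribution of the directed random walk. They prove consistency on Euclidean domains for $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$, under an equicontinuity assumption, and report good empirical performance at logarithmic degree. Terada and von Luxburg [TL14] study embedding in the same range of $k$. Arias-Castro [AC17] reaches $k\gg\sqrt{n\log n}$ when all local distance comparisons are observed. We know of no published minimax rate for the present problem.

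Our estimator is a smoothed least-squares ranking [JLYY11], in which each unreciprocated edge acts as a pairwise comparison. For independent comparisons, errors are governed by effective resistances [HOS19, Che23], and [Che23] obtains entrywise bounds by analyzing a Laplacian-preconditioned iteration. Here the comparison graph and the outcomes are functions of the same random points. This dependence creates a bias, which is the main technical difficulty.

We control the bias with the projected Neumann series for averaged Green's functions. The series and its restriction to irreducible paths are due to Sigal and Bourgain [Bou18]; see also [KL19]. Bounding fluctuations by resampling and Green's function estimates is standard in homogenization [GO11]. Representing graph functions in the continuum by a transport map follows [GS16]. We adapt these tools to a curved space with a slowly varying neighbor rule.

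### 1.3 Notation

Constants $c,C>0$ depend only on $(d,\beta,K)$ and may change between lines, and $n$ is sufficiently large. We write $x\lesssim y$ for $x\le C(\log n)^Cy$. A quantity is *negligible* if it is $n^{-\omega(1)}$. With $\omega_d$ the volume of the Euclidean unit ball, put
$$r=(k/n)^{1/d},\quad \lambda=k/\omega_d,\quad \epsilon=k^{-1/(d+3)},\quad \eta=\log^{-6}n,\quad z_0=r^2\log^{10}n.$$
Throughout, we assume
$$\log^{C_0}n\le k\le n^{c_0},\tag{1}$$
with $C_0$ large and $c_0$ small. In particular, $r\le\epsilon\le\eta$, and $k^Cr\to0$ for each exponent $C$ that appears below.

## 2 Preliminaries

### 2.1 Graph Laplacian and error metric

We identify vertices with their sample points. The symmetrized Laplacian and the excess in-degree are
$$(Lf)_a=\frac1{2k}\sum_b(A_{ab}+A_{ba})(f_a-f_b),\qquad s_a=\frac1k\sum_b(A_{ba}-A_{ab}).$$
For $z>0$, the matrix $z(z+L)^{-1}$ is stochastic. It therefore increases neither $\|f\|_\infty$ nor $\operatorname{osc}f=\max f-\min f$. Our loss is the largest pairwise error,
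$$\operatorname{osc}(\hat\theta-\theta)=\max_{i,j}\big|(\hat\theta_i-\hat\theta_j)-(\theta(X_i)-\theta(X_j))\big|.$$

### 2.2 Rescaled geometry

In the proof of the upper bound, distances, volumes, derivatives and the Laplace–Beltrami operator $\Delta$ refer to the metric
$$\bar g=(np/\lambda)^{2/d}g.$$
In this metric the sample is uniform, with $\lambda$ points per unit volume. The diameter is $O(1/r)$, the injectivity radius is at least $c/r$, and the curvature is $O(r^2)$. Consequently,
$$\bar g=I+O(r^2|x|^2)\ \text{ in normal coordinates},\qquad \|d\theta\|_\infty\le Cr,\qquad \|\operatorname{Hess}\theta\|_\infty\le Cr^2.\tag{2}$$

A vertex $a$ ranks the points $b$ within distance $2$ according to
$$\operatorname{dist}(a,b)\,e^{-(\theta(b)-\theta(a))/(2d)}\,(1+O(r^2)).\tag{3}$$
Indeed, $g$-length is proportional to the integral of $e^{-\theta/d}$ along a curve. Along a short geodesic of either metric, $\theta$ has second derivative $O(r^2)$. The $\bar g$-geodesic gives the upper bound in (3), and the $g$-geodesic gives the lower bound.

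We replace the sample by a Poisson process of intensity $\lambda$, and give its points independent uniform labels. Conditioning on exactly $n$ points multiplies failure probabilities by at most $C\sqrt n$.

### 2.3 An operator on a fixed space

Let $N(y)$ count the points in $B(y,\epsilon)$. Call $x$ *good* if $|N(y)/(k\epsilon^d)-1|\le\epsilon$ for all $y\in B(x,10)$. By Chernoff's bound and a net, the event $\mathcal E$ that every location is good has probability at least $1-e^{-c\log^6n}$. Near a good location, each vertex points to all other vertices within distance $1-C\epsilon$, and to none beyond $1+C\epsilon$.

To take expectations of vertex functions, we represent them on $\mathcal X=\mathcal M\times[0,1]$. For $\mathbf x=(x,t)$ with $x$ good, list the points of $B(x,\epsilon)$ in order of their labels. Let $\pi\mathbf x$ be the point in position $\lceil tN(x)\rceil$. For good $x,y$, with $a=\pi\mathbf x$ and $b=\pi\mathbf y$, set
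$$m(\mathbf x)=\Big(\lambda\int_{B(a,\epsilon)}\frac{dx'}{N(x')}\Big)^{-1}=1+O(\epsilon),$$
$$w(\mathbf x,\mathbf y)=m(\mathbf x)m(\mathbf y)\frac{A_{ab}+A_{ba}}{2\omega_d},\qquad \psi(\mathbf x,\mathbf y)=m(\mathbf x)m(\mathbf y)\frac{A_{ba}-A_{ab}}{\omega_d}.$$
Let $J(x,y)=\omega_d^{-1}\mathbb 1\{\operatorname{dist}(x,y)\le1\}$. If $x$ is not good, put $\pi\mathbf x=x$ and $m(\mathbf x)=1$. If $x$ or $y$ is not good, put $w=J$ and $\psi=0$.

These fields have two properties that we use repeatedly.

- Their values depend only on the labelled points within distance $15$ of $x$.
- The kernels $w$ and $\psi$ are bounded and vanish beyond distance $3/2$. Moreover, $|w-J|\le C\epsilon$ and $\psi=0$, unless $\operatorname{dist}(x,y)$ is within $C\epsilon$ of $0$ or $1$.

A *flux* $\xi=(\xi_1,\xi_0)$ consists of an antisymmetric kernel $\xi_1$, vanishing beyond distance $3/2$, and a function $\xi_0$. Its norm is
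$$\|\xi\|=\sup_{\mathbf x}\Big(\int|\xi_1(\mathbf x,\mathbf y)|\,d\mathbf y+|\xi_0(\mathbf x)|\Big).$$
Write $\nabla u(\mathbf x,\mathbf y)=u(\mathbf x)-u(\mathbf y)$ for pairs within distance $2$. For $z\in[z_0,1]$, define
$$Du=(\nabla u,\sqrt z\,u),\qquad D^*\xi=\int\xi_1(\cdot,\mathbf y)\,d\mathbf y+\sqrt z\,\xi_0,\qquad \mathcal L_z=D^*WD,$$
where $W$ is multiplication by $(w,m)$. We need three kinds of flux:
$$\xi^{\deg}=(\psi,0),\qquad \xi^f=(w\nabla(f\circ\pi),0),\qquad \zeta^f=(0,\,m\cdot f\circ\pi).$$
On $\mathcal E$, the function $m$ integrates to $1/\lambda$ over each set $\pi^{-1}(b)$. Hence, on $\mathcal E$,
$$\begin{gathered}\mathcal L_z(f\circ\pi)=m\cdot((z+L)f)\circ\pi,\\ D^*\xi^{\deg}=m\cdot s\circ\pi,\qquad D^*\xi^f=m\cdot(Lf)\circ\pi,\qquad D^*\zeta^f=\sqrt z\,m\cdot f\circ\pi.\end{gathered}\tag{4}$$
The continuum equations therefore reproduce the graph equations exactly.

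## 3 Least squares on the in-degrees

### 3.1 Algorithm and guarantees

**Algorithm 1.** *Input:* the matrix $A$, a bandwidth $M$ and a constant $\tau$.

1. Compute $u=L^\dagger s$, where $L^\dagger$ is the pseudo-inverse.
2. Set $R=(I+M^2L)^{-1}$, $q=d+\lceil\beta\rceil$ and $\Phi=I-(I-R^q)^q$.

*Output:* $\hat\theta=\tau^{-1}\Phi u$.

**Theorem 1.** Assume (1). There is a number $\tau=\tau(d,k,n)=\frac{d+2}d+o(1)$ with the following property. For every member of $\mathcal P(d,\beta,K)$ and every $\sqrt d\le M\le\eta/r$, with probability at least $1-n^{-5}$,
$$\operatorname{osc}(\hat\theta-\theta)\lesssim\epsilon M^{1-d/2}+k^C\big((rM)^\beta+r\big).\tag{5}$$

*Proof outline.* The error is driven by the source $s-\tau L\theta$. In expectation, a random source can be replaced by a deterministic effective flux, which depends on distant geometry only weakly. Symmetry then identifies this flux up to an error $k^Cr^2$, and the choice of $\tau$ cancels its leading effect. A resampling argument bounds the fluctuations. The full proof is in Section 3.2.

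**Corollary 1.** Assume (1). For $d\ge3$, the choice $M=r^{-2\beta/(2\beta+d-2)}$ gives error at most $k^C\rho_n$. For $d=2$, the choice $M=r^{-1/2}$ gives error at most $k^{-1/6}$.

*Proof.* For $d\ge3$, this choice gives $M^{1-d/2}=(rM)^\beta=r^{\beta(d-2)/(2\beta+d-2)}$. For $d=2$, the right side of (5) is at most $k^{-1/5}+k^Cr$, and (1) absorbs the logarithms. ∎

**Remark 1.** The variance factor $M^{2-d}$ is the order of the effective resistance in $\mathbb Z^d$ across an annulus with radii $M$ and $2M$. This explains why $d-2$ replaces $d$ in the nonparametric exponent.

**Remark 2.** The constant $\tau$ does not depend on the unknown model, and it can be computed by simulation. Generate a graph with the same $n$ and $k$ from a known nonconstant smooth density on the flat torus. By Theorem 1, $\operatorname{osc}(\Phi u)/\operatorname{osc}\theta$ then approximates $\tau$ to the accuracy (5). Using this approximation preserves the guarantee.

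**Remark 3.** The proof uses the neighbor rule only through its locality and (3). It therefore also covers submanifolds of Euclidean space with reach bounded below, when neighbors are determined by ambient distance.

### 3.2 Proof of Theorem 1

**Step 1: Green's function bounds.** The following deterministic lemma is proved in Appendix A.1.

**Lemma 1.** Let $\xi$ be supported within a bounded distance of a point $y$, and let $u=\mathcal L_z^{-1}D^*\xi$. At distance $t$ from $y$,
$$|u|\lesssim(1+t)^{1-d}\|\xi\|,\qquad |Du|\lesssim(1+t)^{-d}\|\xi\|.$$
Both are negligible multiples of $\|\xi\|$ when $t\ge z^{-1/2}\log^2n$. Consequently, for every flux $\xi$,
$$\|\nabla u\|_\infty+\sqrt z\,\|u\|_\infty\lesssim\|\xi\|.\tag{6}$$

**Step 2: the effective flux.** Let $P$ average over the labelled sample and over all $[0,1]$ coordinates, and let $P^\perp=I-P$. The projection $P$ commutes with $D$ and $D^*$. Given a random flux $\xi$, coercivity gives a unique square-integrable $\tilde u$ with
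$$P\tilde u=0,\qquad P^\perp\mathcal L_z\tilde u=P^\perp D^*\xi.\tag{7}$$
Define the deterministic *effective flux* $\mathcal F[\xi]=P(\xi-WD\tilde u)$. Then $\mathcal L_z\tilde u=D^*\xi-D^*\mathcal F[\xi]$, and so
$$P\mathcal L_z^{-1}D^*\xi=P\mathcal L_z^{-1}D^*\mathcal F[\xi].\tag{8}$$

For a radial function $\varphi$ on $\mathbb R^d$, put $\sigma(\varphi)=\frac1{2d}\int\varphi(h)|h|^2\,dh$. We write $\varphi\nabla f$ for the kernel $\varphi(\operatorname{dist}(x,y))(f(x)-f(y))$. For a deterministic function $f$, put
$$[f]=r\|df\|_\infty+\|\operatorname{Hess}f\|_\infty,\qquad \operatorname{osc}_1f=\sup_{\operatorname{dist}(x,y)\le1}|f(x)-f(y)|.$$

**Lemma 2.** There are radial functions $\varphi_1,\varphi_2$ and numbers $\nu_1,\nu_2$, depending only on $(d,k,z)$, such that, in flux norm,
$$\begin{aligned}
\mathcal F[\xi^{\deg}]&=(\varphi_1\nabla\theta,\ \nu_1)+O(k^Cr^2),\\
\mathcal F[\xi^f]&=(\varphi_2\nabla f,\ 0)+O(k^C[f]),\\
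\mathcal F[\zeta^f]&=(0,\ \nu_2f)+O\big(k^C(r\|f\|_\infty+\operatorname{osc}_1f)\big).
\end{aligned}$$
The functions $\varphi_i$ vanish beyond $3/2$ and satisfy $\int|\varphi_i||h|\,dh\le k^C$. With $\sigma_i(z)=\sigma(\varphi_i)$,
$$\sigma_1=\tfrac1{2d}+o(1),\qquad \sigma_2=\tfrac1{2(d+2)}+o(1),\qquad \nu_2=1+o(1),$$
$$|\nu_1|+|\sigma_i(z)-\sigma_i(z_0)|\le k^C\sqrt z.$$

**Lemma 3.** If a radial $\varphi$ vanishes beyond $3/2$ and $\int|\varphi||h|\,dh\le k^C$, then
$$D^*(\varphi\nabla f,0)=-\sigma(\varphi)\Delta f+D^*\chi,\qquad\text{where }\|\chi\|\le k^{C'}[f].$$

These lemmas are proved in Appendices A.2 and A.3. We define $\tau=\sigma_1(z_0)/\sigma_2(z_0)$.

**Step 3: the means.** Let $\xi^\star=\xi^{\deg}-\tau\xi^\theta$, so that $\|\xi^\star\|\le C\epsilon$. Since $\sqrt z\ge r$, Lemma 2 gives
$$\mathcal F\big[\xi^\star-(\nu_1/\nu_2)\zeta^1\big]=((\varphi_1-\tau\varphi_2)\nabla\theta,\ 0)+O(k^Cr\sqrt z).$$
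We have $|\sigma(\varphi_1-\tau\varphi_2)|\le k^C\sqrt z$ and $\|\Delta\theta\|_\infty\le Cr^2$. By Lemma 3, the leading term therefore has the same image under $D^*$ as a flux of norm at most $k^Cr^2$. Also, $\mathcal L_z^{-1}D^*\zeta^1=z^{-1/2}$ is constant. Equations (6) and (8) now yield
$$P\mathcal L_z^{-1}D^*\xi^\star=\text{constant}+O(k^Cr),\qquad z\in[z_0,1].\tag{9}$$

Next take $z=M^{-2}$ and $\sigma=\sigma_2(z)/\nu_2(z)$. For a deterministic $f\in C^2$, consider $\xi=\xi^f+\sigma M\zeta^{\Delta f}$. Its leading effective flux is $(\varphi_2\nabla f,\ \sigma_2M\Delta f)$. By Lemma 3, the two multiples of $\Delta f$ cancel when $D^*$ is applied. Using $rM\le1$, we obtain
$$\|P\mathcal L_z^{-1}D^*\xi\|_\infty\le k^C\mathcal N(f),\qquad \mathcal N(f):=\|df\|_\infty+M\|\operatorname{Hess}f\|_\infty+M^2\operatorname{osc}_1\Delta f.\tag{10}$$

**Step 4: the fluctuations.** For $1\le j\le d-1$, let $z_j=jM^{-2}$. Define
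$$U_0=\mathcal L_{z_0}^{-1}D^*\xi^\star,\qquad U_j=\mathcal L_{z_j}^{-1}(z_j\,m\,U_{j-1}),\qquad \Omega_j=\operatorname{osc}U_j,$$
and set $\Omega_{-1}=\epsilon M$. Since $z_0\le z_1/2$, the resolvent identity writes $U_j$ as a linear combination of the functions $\mathcal L_{z_i}^{-1}D^*\xi^\star$, $i\le j$, with bounded coefficients. By (9), $PU_j$ is constant up to $O(k^Cr)$.

Apply (6), after subtracting a constant from $U_{j-1}$ when $j\ge1$. This gives
$$\|\nabla U_0\|_\infty+\sqrt{z_0}\|U_0\|_\infty\lesssim\frac{\Omega_{-1}}M,\qquad \|\nabla U_j\|_\infty+\sqrt{z_j}\|U_j-U_{j-1}\|_\infty\lesssim\frac{\Omega_{j-1}}M.\tag{11}$$

Partition $\mathcal M$ into the Voronoi cells of a maximal $1$-separated set. Resample the process in one cell $Q$, and denote the resulting objects by primes. For $j\ge1$,
$$\mathcal L'_{z_j}(U_j'-U_j)=z_jm'(U'_{j-1}-U_{j-1})+D^*\Big((w-w')\nabla U_j,\ \sqrt{z_j}(m'-m)(U_{j-1}-U_j)\Big).$$
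For $j=0$, the right side is $D^*(\xi^{\star\prime}-\xi^\star+(W-W')DU_0)$. In each case the flux is supported near $Q$, and by (11) it has norm $\lesssim\Omega_{j-1}/M$.

By Lemma 1, the map $u\mapsto(\mathcal L'_{z_j})^{-1}(z_jm'u)$ has norm $\lesssim M^{-1}(1+t)^{1-d}$ between cells at distance $t$. It is negligible for $t\ge M\log^2n$. For $l\le d-1$, convolving $(1+t)^{1-d}$ with this bound $l$ times gives, up to logarithms,
$$\kappa_l(t)=(1+t)^{1-d}\min\{1,(1+t)/M\}^l.$$
Therefore
$$|U'_j(\mathbf x)-U_j(\mathbf x)|\lesssim\sum_{i=0}^j\frac{\Omega_{i-1}}M\,\kappa_{j-i}(\operatorname{dist}(x,Q)),\qquad \Big(\sum_Q\kappa_l(\operatorname{dist}(x,Q))^2\Big)^{1/2}\lesssim M^{1-d/2}+M^{-l}.$$

Apply Fact 1 (Appendix B), with moment order $\ell=\log n$, to $\int_0^1U_j(x,t)\,dt$. This average differs from $U_j(\mathbf x)$ by at most $\|\nabla U_j\|_\infty$.

On $\mathcal E$, the function $U_j$ is constant on sets of measure at least $1/(2\lambda)$, while $\mathcal X$ has measure $n/\lambda$. Passing from pointwise moments to moments of the supremum thus costs a factor $(2n)^{1/\ell}=O(1)$. The complement of $\mathcal E$ contributes negligibly, because (6) gives deterministic polynomial bounds. We conclude that
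$$\|\Omega_j\|_{L^\ell}\lesssim k^Cr+\sum_{i=0}^j\big(M^{1-d/2}+M^{i-j}\big)\frac{\|\Omega_{i-1}\|_{L^\ell}}M.$$
By induction, $\|\Omega_j\|_{L^\ell}\lesssim k^Cr+\epsilon(M^{1-d/2}+M^{-j})$. Markov's inequality then shows that, with probability at least $1-n^{-10}$,
$$\Omega_{d-1}\lesssim\epsilon M^{1-d/2}+k^Cr.\tag{12}$$

The argument for $j=0$ also applies to the flux in (10), whose norm is at most $C\mathcal N(f)$. It bounds the deviation of the solution from its $P$-average by $\lesssim\mathcal N(f)$. Using (4), for each fixed $f$ we have, with probability at least $1-2n^{-10}$,
$$\|(I-R)f+\sigma M^2R\,\Delta f\|_\infty\le k^C\mathcal N(f).\tag{13}$$

**Step 5: the smoothing bias.** Write $\beta=2j_*+\alpha$, with $j_*$ an integer and $0\le\alpha<2$. Let $f_j=\Delta^j\theta$. The function $r^{-2j}f_j$ is bounded in $C^{\beta-2j}$ in the original charts. For $j<j_*$, it follows that
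$$M^{2j}\mathcal N(f_j)\le C(rM)^{2j}\big(r+Mr^2+(rM)^2r^{\min\{1,\beta-2j-2\}}\big)\le C\big(r+(rM)^\beta\big).$$
Apply (13) successively to $f_0,\dots,f_{j_*-1}$. Since $R$ is stochastic and commutes with $I-R$,
$$\|(I-R)^{j_*+1}\theta\|_\infty\le C\|(I-R)M^{2j_*}f_{j_*}\|_\infty+k^C\big(r+(rM)^\beta\big).$$
Mollifying at length scale $M$ in the charts gives $M^{2j_*}f_{j_*}=f'+f''$, where
$$\|f'\|_\infty+M^2\|\operatorname{Hess}f''\|_\infty\le C(rM)^\beta,\qquad \|df''\|_\infty\le C\big(r+(rM)^\beta\big).$$
One more application of (13), to $f''$, bounds the remaining term. Since $I-\Phi$ is $(I-R)^{j_*+1}$ times a fixed polynomial in $R$,
$$\|(I-\Phi)\theta\|_\infty\le k^C\big(r+(rM)^\beta\big).\tag{14}$$

**Summary.** Work on $\mathcal E$. The vector $S=s-\tau L\theta$ sums to zero, and
$$\hat\theta-\theta=\tau^{-1}\Phi L^\dagger S-(I-\Phi)\theta+\text{constant}.$$
Let $R_j=z_j(z_j+L)^{-1}$. Then $L^\dagger S=\sum_{i\ge0}R_0^i(z_0+L)^{-1}S$. By the spectral gap in Fact 2, the factor by which $R_0^i$ can multiply an oscillation is at most
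$$\min\{1,\ C\sqrt n\,(1+c\log^{-10}n)^{-i}\}.$$
These factors sum to $O(\log^{11}n)$.

For $j\ge1$ we have $R=R_j(I+(j-1)R)/j$. Hence $\Phi$ is $R_{d-1}\cdots R_1$ times a fixed polynomial in $R$. All these matrices commute, so (4) gives $\operatorname{osc}(\Phi L^\dagger S)\lesssim\Omega_{d-1}$. Combining (12) and (14), and conditioning on the number of points, proves Theorem 1. ∎

## 4 Lower bound

### 4.1 Statement

**Theorem 2.** Assume (1), and let $K\ge K_0(d,\beta)$. For every estimator $\hat\theta$ based on $A$,
$$\sup_{\mathcal P(d,\beta,K)}\mathbb P\big(\operatorname{osc}(\hat\theta-\theta)\ge k^{-C}\rho_n\big)\ge\tfrac13.$$

*Proof outline.* We change the metric and the density together, so that the law of the points stays fixed. Only nearly tied distance comparisons are affected. A local change of size $\delta$ flips a comparison with probability of order $\delta$, but its squared Hellinger cost is only about $\delta^2$. A separate argument accounts for the unknown position of an individual vertex.

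### 4.2 Proof of Theorem 2

Let $g_0$ be the flat metric on the unit torus. For a smooth function $\phi$, take $g=e^{-2\phi/d}g_0$ and $p=e^\phi$. The sample is uniform on the torus for every $\phi$.

Tile the torus by cubes that hold $(2+o(1))k$ points on average, and rescale coordinates so that the cubes have side one. Reveal the cube of each point. With probability $1-o(1)$, every cube holds between $k+1$ and $3k$ points. We condition on such an assignment, after which the points are independent and uniform in their cubes.

Call a triple $(a;b,b')$ *local* if the cubes of $b$ and $b'$ are within distance $2\sqrt d$ of the cube of $a$. Its *bit* records which of $b,b'$ is nearer to $a$. Its *slack* is $\big||a-b|-|a-b'|\big|$. Suppose that $\|d\phi\|_\infty=O(\delta)$, with $\delta=o(1)$. Then the graph is a function of the bits of the local triples. Each such bit agrees with its Euclidean value unless its slack is at most $C_1\delta$.

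**Step 1: changing one comparison.** Assign each local triple either the Euclidean rule or the rule of $g$. We switch the rule of one triple $(a;b,b')$.

Let $B$ be the event that its slack is at most $C_1\delta$. Let $T$ be the minimum of $|a-b|$, the distance from $b$ to the faces of its cube, and the slacks of all other local triples containing $b$. The variable $T$ is $2$-Lipschitz in $b$.

Reveal all points except $b$, together with the direction of $b-a$. Only $\varrho=|a-b|$ remains random, with density proportional to $\varrho^{d-1}$ on an interval. Let $H^2$ be the conditional squared Hellinger distance between the bit vectors before and after the switch. Let $p_B$ be the conditional probability of $B$. We always have $H^2\le2p_B$.

Suppose that $t=\inf_BT$ exceeds a sufficiently large multiple of $\delta$. On the interval $\big|\varrho-|a-b'|\big|\le t/8$, the point $b$ stays in its cube, all other bits are constant, and the density of $\varrho$ varies by a bounded factor. Reveal $\varrho$ whenever it lies outside this interval. Two outcomes remain. Each has probability of order $p_Bt/\delta$, and the switch changes it by at most $p_B$. Thus $H^2\le Cp_B\delta/t$.

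Since $T$ varies by $O(\delta)$ on $B$, the two bounds combine to give
$$\mathbb EH^2\le C\,\mathbb E\big[\mathbb 1_B\min\{1,\delta/T\}\big].$$
By Fact 3, $\mathbb P(B,\,T\le t)\le Ck^2\delta t\log(2/t)$ for $\delta\le t\le1$. The first two terms in $T$ obey the same bound, as is seen by integrating over $b'$ first. A dyadic sum yields
$$\mathbb EH^2\le Ck^2\delta^2\log^2(1/\delta).\tag{15}$$

**Step 2: a bump that cannot be detected.** Fix a nonzero smooth bump $\phi_0$ supported in the unit ball, and let
$$\phi(x)=(rM)^\beta\phi_0(x/M),\qquad M=k^{-C_2}r^{-2\beta/(2\beta+d-2)},\qquad \delta=(rM)^\beta/M.$$
By (1), $M\to\infty$ and $rM\to0$. Both this model and the flat model belong to $\mathcal P(d,\beta,K)$. Their rules differ only in $O(M^d)$ cubes.

Each local triple is within any fixed distance of $O(k^3)$ others. We can therefore split the affected triples into $O(k^3)$ classes, each consisting of $O(M^d)$ well-separated triples. Switch one class at a time. Within a class, reveal all points except the designated points $b$, and reveal the directions of those points. The remaining bits then split into independent groups, one for each switched triple.

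Squared Hellinger distance is subadditive over independent groups. By (15) and the triangle inequality over classes, the squared Hellinger distance between the two graph laws is at most
$$k^CM^d\delta^2=k^Cr^{2\beta}M^{2\beta+d-2}\le k^{C-C_2}.$$
This is $o(1)$ for large $C_2$.

Under the flat model, $\operatorname{osc}\theta=0$. Under the other model, its oscillation over the sample is at least $c(rM)^\beta$. An estimator with error less than half this value would distinguish the two models through $\operatorname{osc}\hat\theta$. Hence, under one of them, the error is at least $k^{-C}r^{\beta(d-2)/(2\beta+d-2)}$ with probability $1/2-o(1)$.

**Step 3: the position of one vertex.** Now take $\phi=\sin(2\pi x_1)$ in the original torus coordinates, so that $\delta=r$. In the rescaled coordinates, translate $X_1$ by $k^{-4}$ in the first direction. This preserves the unconditional law of the sample.

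With probability $1-o(1)$, the point stays in its cube, and all $O(k^2)$ local triples containing it have slack at least $k^{-3}$. The graph is then unchanged. Also with probability $1-o(1)$, the value $\phi(X_1)$ changes by at least $rk^{-5}$. One of these two identically distributed configurations must therefore have error at least $rk^{-5}/2$. So this error occurs with probability at least $1/2-o(1)$.

Taking the larger of the bounds from Steps 2 and 3 proves the theorem. ∎

## 5 Discussion

Sparse unweighted neighbor graphs determine the density on an unknown manifold, and Theorems 1 and 2 give the cost of discarding the edge lengths. Several questions remain open. We have not optimized the powers of $k$ or the exponent $C_0$, so the bounds do not match when $k$ is polynomially large. The estimator uses $d$ and $\beta$, and an adaptive version would be useful. Finally, the lower bound relies on the metric being unknown and as rough as the density. Additional knowledge of the geometry may improve the rate.

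## Appendix A: Deferred proofs

### A.1 Proof of Lemma 1

**Localization.** If $\phi(x)$ is $c\sqrt z$-Lipschitz, the symmetry of $w$ gives
$$\langle e^\phi u,\mathcal L_ze^{-\phi}u\rangle\ge(z/2-Cc^2z)\|u\|_2^2\ge(z/4)\|u\|_2^2.$$
Hence $\mathcal L_z^{-1}$ has $L^2$ norm at most $4z^{-1}e^{-c\sqrt z\,t}$ between sets at distance $t$. The equation at $x$ bounds the solution there by the source at $x$ and the local $L^2$ norm of the solution. The decay therefore also holds pointwise, which proves the negligibility assertion.

The same argument applies to (7), with values in $L^2$ of the sample and the $[0,1]$ coordinate, because $e^\phi$ commutes with $P$.

Fix $o\in\mathcal M$ and use normal coordinates at $o$. Absorb the volume density into $W$ and $\xi$. Let $R_*=z_0^{-1/2}\log^2n$, so that $r^2R_*^2=\eta$. Outside $B(0,3R_*)$, replace $W$ by the Euclidean coefficient $W_0=(J,1)$, and replace $\xi$ by zero. Multiply the difference of the old and new solutions by a cutoff, and apply the decay estimate. This shows that the solutions differ negligibly on $B(0,R_*)$, both for the original equation and for (7).

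We may thus work on $\mathbb R^d\times[0,1]$. By (2) and Section 2.3, the perturbation $V=W_0-W$ has a deterministic envelope $\bar V$. It equals $C$ on pairs whose length is within $C\eta$ of $0$ or $1$. It equals $C\eta$ on points and on other pairs of length at most $2$. In particular, $\|\bar V\|\le C\eta$.

**The flat kernel.** The reference operator is $D^*W_0D=z+I-J$, where $J$ also averages the $[0,1]$ coordinate. Its inverse is $\sum_{j\ge0}(1+z)^{-j-1}J^j$. The first few terms have bounded range. For $j\ge C$, we use the standard local limit bounds
$$|\partial^iJ^{*j}(x)|\le Cj^{-(d+i)/2}e^{-c|x|^2/j},\qquad i=0,1,2.$$
They follow from Fourier inversion after exponential tilting.

Put $\Gamma_z=D(z+I-J)^{-1}D^*$. Summing over $j$ shows that its absolute kernel, as a map from the flux norm to the supremum norm, has norm at most
$$C(1+t)^{-d}e^{-c\sqrt{z_0}\,t}\tag{16}$$
between unit cubes at distance $t$. The sum of (16) over cubes is $O(\log n)$. The corresponding bound for $(z+I-J)^{-1}D^*$ is $C(1+t)^{1-d}$.

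An extra factor $\sqrt{zj}$ in the sum multiplies (16) by $C\sqrt z(1+t)$. This bound applies to every block of $\Gamma_z$ that involves a point component. It also applies to $\Gamma_z-\Gamma_{z_0}$, because $\min\{1,zj\}\le\sqrt{zj}$.

**The series.** We have
$$u=(z+I-J)^{-1}D^*\sum_{j\ge0}(V\Gamma_z)^j\xi.$$
On a ball of polynomial radius, convolution with $(1+|x|)^{-d}$ multiplies each of the bounds $(1+|x|)^{-d}$ and $(1+|x|)^{1-d}$ by at most $C\log n$. Each factor $V$ contributes $C\eta$. Since $\eta\log n=o(1)$, the series converges and gives the pointwise estimates. Summing these over cells gives (6). ∎

### A.2 Proof of Lemma 2

We evaluate $\mathcal F$ at an arbitrary point $o$, using the localization of Appendix A.1 at that point. Since $P$ commutes with $\Gamma_z$ and $PW_0D\tilde u=0$, iterating (7) gives, up to a negligible error,
$$\mathcal F[\xi]=\sum_{j\ge0}P(V\Gamma_zP^\perp)^j\xi.\tag{17}$$

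**Part 1: irreducible paths.** Let $\Pi$ average the $[0,1]$ coordinates. Then
$$\Gamma_zP^\perp=\Gamma_z(I-\mathbb E)+\Gamma_z(I-\Pi)\mathbb E.$$
The second term has range at most $4$, because $J(I-\Pi)=0$.

The $j$th term of (17) is an integral over paths $e_0,\dots,e_j$ of pairs or points, with $e_0$ based at the origin. The integrand is a product of deterministic kernels and the weight
$$\mathbb E\big[V(e_0)\,T_1V(e_1)\cdots V(e_{j-1})\,T_j\xi(e_j)\big],\qquad T_i\in\{I-\mathbb E,\ \mathbb E\}.\tag{18}$$
Each $T_i$ acts on everything to its right.

Call a path *reducible* if, for some $i$, the groups $\{e_0,\dots,e_i\}$ and $\{e_{i+1},\dots,e_j\}$ are more than $30$ apart. Then $T_{i+1}=I-\mathbb E$. It produces a centered variable that is independent of all earlier factors, so (18) vanishes.

Let $\mathfrak m_j$ be the measure on paths obtained by taking absolute kernels and replacing the random factors by deterministic envelopes $\bar V$ and $\bar\xi$. Include integration over the second endpoint of $e_0$. Writing $\operatorname{rad}$ for the largest distance of the path from the origin, we claim that
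$$\int_{\text{irreducible}}(1+\operatorname{rad})^2\,d\mathfrak m_j\le C(j+1)^5(C\eta\log n)^j\|\bar\xi\|.\tag{19}$$

To prove this for $j\ge1$, select a longest step, of length $t$. Since $1+\operatorname{rad}\le Cj(1+t)$ and $d\ge2$, the factor $(1+t)^{-d}$ in (16) absorbs $(1+\operatorname{rad})^2$ at a cost of $Cj^2$. By irreducibility, some location after this step is within distance $30$ of a location before it. There are at most $(j+1)^3$ choices for the step and these two indices. Once they are fixed, the second part of the path is attached to the first without using the selected step. Summing over each remaining step costs $C\log n$, and each envelope $\bar V$ contributes $C\eta$. This proves (19).

Each $T_i$ has norm at most $2$ on $L^1(\mathbb P)$. We can therefore compare two models by changing one factor of (18) at a time. The changed factor is bounded by its expected absolute difference, and the others by their envelopes. By (19), an error that grows quadratically with the distance from the origin remains summable.

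**Part 2: comparison with a flat model.** For $|v|\le Cr$, let $\mathbb E_v$ refer to a Poisson process of intensity $\lambda$ on $\mathbb R^d$, in which $a$ ranks the points within distance $2$ by
$$|b-a|\,e^{-v\cdot(b-a)/(2d)}.$$
Define the fields of Section 2.3 in this model, and let $\mathcal F_v$ be given by (17).

Take $v=d\theta(o)$, fix an argument $e$ at location $x$, and let $\delta=r^2(1+|x|)^2$. By (2) and (3), the intensities, distances and ranking functions of the two models agree near $x$ up to factors $1+O(\delta)$.

Couple the processes by thinning a common one. Outside an event of probability $k^C\delta$, they have the same points and comparisons near $x$, and the same values of $\pi$ at the endpoints of $e$. Indeed, a disagreement requires an unmatched point, a point in a shell of width $O(\delta)$, or a location that is not good. On the event of agreement, the integrals defining $m$ differ by at most $k^C\delta$.

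The expected differences of $V(e)$ and $\xi^{\deg}(e)$ are thus at most $k^C\delta$. For $|x|\ge R_*$, this bound is trivial because $\delta\ge1/k$. By (19), at the origin,
$$\mathcal F[\xi^{\deg}]=\mathcal F_v[\xi^{\deg}]+O(k^Cr^2).$$

For the other two fluxes, compare with the model $v=0$, which replaces $\delta$ by $r(1+|x|)^2$. In $\xi^f$, replace $f$ by its linear approximation at $o$. In $\zeta^f$, replace it by $f(o)$. By (19), the total errors are $k^C[f]$ and $k^C(r\|f\|_\infty+\operatorname{osc}_1f)$, respectively.

**Part 3: expansion in $v$.** The weight (18) is a signed sum of at most $2^j$ products of expectations $\mathbb E_v\Xi$. Each $\Xi$ is a product of some of the factors, and is bounded by the product $\bar\Xi$ of their envelopes. For $\xi^{\deg}$ we use the envelope $\bar V$. We claim that
$$\mathbb E_v\Xi=\mathbb E_0\Xi+\gamma_\Xi\cdot v+O\big(((j+1)k)^Cr^2\,\bar\Xi\big),\qquad |\gamma_\Xi|\le((j+1)k)^C\,\bar\Xi.\tag{20}$$

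Use the same points for both rules. The bit of a triple $(a;b,b')$ changes exactly when $\log(|a-b|/|a-b'|)$ lies between $0$ and $v\cdot(b-b')/(2d)$.

Discard the event that some triple near the path has slack $O(r)$ and, in addition, one of the following holds:

- a second such triple has slack $O(r)$;
- $|a-b|=O(r)$;
- $b$ is within $O(r)$ of one of the $\epsilon$-spheres that define $\pi$ along the path.

By Fact 3, this event has probability at most $((j+1)k)^Cr^2$. Locations that are not good contribute negligibly.

Outside these events, $\Xi$ changes only through the jump caused by a single bit. Sum over triples, and integrate first over $|a-b|$. Let $b_0$ be the position on this ray at which the Euclidean comparison is tied. The signed length of the interval of disagreement is
$$|a-b'|\,\frac{v\cdot(b_0-b')}{2d}+O(r^2).$$
On this interval, the other bits and the values of $\pi$ are constant, and $m$ is $k^C$-Lipschitz in $b$. We may therefore evaluate the jump and the polar volume element at $b_0$, within the error in (20). The resulting integral over tied configurations is linear in $v$, which proves (20).

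Multiplying these expansions and summing with (19) gives
$$\mathcal F_v[\xi^{\deg}]=\mathcal F_0[\xi^{\deg}]+\dot{\mathcal F}\,v+O(k^Cr^2),\qquad \|\dot{\mathcal F}\,v\|\le k^C|v|.$$

**Part 4: symmetry.** The model $v=0$ is invariant under Euclidean isometries. The reflection that exchanges $x$ and $y$, together with antisymmetry, shows that the pair components of $\mathcal F_0[\xi^{\deg}]$ and $\mathcal F_0[\zeta^1]$ vanish. Their point components are constants, which we call $\nu_1$ and $\nu_2$.

The linear term $\dot{\mathcal F}v$ is equivariant under $O(d)$. Its point component therefore vanishes, and its pair component at $(0,h)$ has the form $-\varphi_1(|h|)\,v\cdot h$. The same reasoning applies to $\mathcal F_0[\xi^f]$ for linear $f$, and defines $\varphi_2$. Finally, replacing $-df(o)\cdot h$ by $f(o)-f(\exp_oh)$ costs at most $k^C\|\operatorname{Hess}f\|_\infty$, and likewise for $\theta$. This proves the three expansions in the lemma.

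**Part 5: the constants.** Every path that contributes to $\nu_1$ contains a step between a point and a pair. By Appendix A.1, such a step gains a factor $C\sqrt z(1+\operatorname{rad})$ over (16). The same gain results from replacing one $\Gamma_z$ by $\Gamma_z-\Gamma_{z_0}$. Thus (19) and (20) give the bounds on $\nu_1$ and $\sigma_i(z)-\sigma_i(z_0)$.

For $\nu_2$ and $\sigma_2$, the terms with $j\ge1$ contribute $O(\eta\log n)$. The term $j=0$ gives $\nu_2=1+o(1)$ and $\sigma_2=\sigma(J)+o(1)=\frac1{2(d+2)}+o(1)$.

For $\sigma_1$ we need an estimate without powers of $k$. Take $|v|=r$. By Part 4,
$$\sigma_1v=-\frac12\int\big(\mathcal F_v[\xi^{\deg}]-\mathcal F_0[\xi^{\deg}]\big)_1(0,h)\,h\,dh+o(r).\tag{21}$$

Given the distance $t$ from a vertex to its $(k+1)$st Euclidean neighbor, its first $k$ neighbors are uniform in the ball of radius $t$. Only those beyond distance $t(1-Cr)$ can be dropped under the tilted rule. So a vertex has $O(kr)$ changed outgoing edges in expectation. By stationarity, the same holds for incoming edges.

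Given the points, $\pi\mathbf x$ is uniform among the sample points in $B(x,\epsilon)$. The expected absolute changes of $w$ and $\psi$ therefore have row integrals $O(r)$. Since $|\psi|\le\bar V$, the terms with $j\ge1$ contribute at most
$$Cr\sum_{j\ge1}(j+1)(C\eta\log n)^j=o(r)$$
to (21).

By stationarity, the term $j=0$ equals the mean displacement from a vertex to its out-neighbors, up to $O(\epsilon r)$. Given the $(k+1)$st tilted distance $t=1+O(\epsilon)$, these neighbors are uniform in $\{|h|\le2:\ |h|e^{-v\cdot h/(2d)}\le t\}$. This set has centroid $t^2v/(2d)+O(r^2)$. Hence $\sigma_1=\frac1{2d}+o(1)$. ∎

### A.3 Proof of Lemma 3

Let $\bar f(t)$ be the average of $f(\exp_x(t\omega))$ over unit vectors $\omega$. For $t\le2$, the geodesic sphere has area element $t^{d-1}(1+O(r^2))$. The divergence theorem gives
$$\bar f'(t)=\frac1{d\omega_dt^{d-1}}\int_{B(x,t)}\Delta f+O(r^2\|df\|_\infty).$$
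Define
$$\Psi(t)=\int_t^2\frac1{d\omega_du^{d-1}}\int_{|h|>u}\varphi(h)\,dh\,du.$$
By Fubini's theorem, $\int_{\mathbb R^d}\Psi=\sigma(\varphi)$ and $\int_{\mathbb R^d}|\Psi|\le k^C$. Integrating the identity for $\bar f'$ gives
$$\int\varphi\nabla f\,dy=-\int\Psi(\operatorname{dist}(x,y))\,\Delta f(y)\,dy+O(k^Cr^2\|df\|_\infty).$$

The flux $(\Psi\nabla\Delta f,0)$ has norm at most $k^C\|\operatorname{Hess}f\|_\infty$. Its image under $D^*$ is
$$(\sigma(\varphi)+O(k^Cr^2))\,\Delta f(x)-\int\Psi(\operatorname{dist}(x,y))\,\Delta f(y)\,dy.$$
Subtracting the two identities leaves $-\sigma(\varphi)\Delta f$ and a remainder of size $k^Cr[f]$. Since $\sqrt z\ge r$, this remainder is the image under $D^*$ of a point component of size $k^C[f]$. ∎

## Appendix B: Miscellaneous results

**Fact 1** ([BBLM05, Theorem 2]). Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be obtained by resampling the $i$th one. For $\ell\ge2$,
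$$\|Z-\mathbb EZ\|_{L^\ell}\le C\sqrt\ell\,\Big\|\Big(\sum_i(Z-Z^{(i)})^2\Big)^{1/2}\Big\|_{L^\ell}.$$

**Fact 2.** On $\mathcal E$, the second smallest eigenvalue of $L$ is at least $cr^2$.

*Proof.* In each chart, tile $[-3/2,3/2]^d$ by cubes of side a small multiple of $r$. Each cube $Q$ contains $\Theta(k)$ points, and equal or adjacent cubes are completely joined. Writing $f_Q$ for the average of $f$ on $Q$, we have
$$f^\top Lf\ge c\sum_Q\sum_{a\in Q}(f_a-f_Q)^2+ck\sum_{Q\sim Q'}(f_Q-f_{Q'})^2.$$
By the lattice Poincaré inequality, the sum of squared deviations from the chart average is at most $Cr^{-2}f^\top Lf$. If the images of $(-1,1)^d$ under two charts meet, then the larger cubes share at least $cn$ points. Since $\mathcal M$ is connected, chaining over at most $K$ charts proves the claim. ∎

**Fact 3.** Let $d\ge2$, and consider independent points with bounded densities in a bounded region of $\mathbb R^d$. For $\delta\le t\le1$, two distinct triples have slacks at most $\delta$ and $t$, respectively, with probability at most $C\delta t\log(2/t)$. Here $(a;b,b')$ and $(a;b',b)$ count as the same triple.

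*Proof.* Integrating over $b'$ bounds the probability that $(a;b,b')$ has slack at most $t$ by $Ct$. Integrating over $a$ instead gives $C\min\{1,t/|b-b'|\}$.

If the triples have different vertex sets, each contains a point that the other does not. Integrate over those two points. The function $|x|^{-1}$ is locally integrable, so the worst case is that both bounds involve the same pair. That case gives
$$C\,\mathbb E\big[\min\{1,\delta/|b-b'|\}\min\{1,t/|b-b'|\}\big]\le C\delta t\log(2/t).$$

If the vertex sets coincide, the triangle is equilateral up to $O(t)$. Given $a$ and $b$ with $|a-b|\ge Ct$, the point $b'$ lies in two transversal shells of widths $O(\delta)$ and $O(t)$. If $|a-b|<Ct$, the first shell alone has volume $O(\delta t^{d-1})$. Both cases give $O(\delta t)$. ∎

## References

- [AC17] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 2017. arXiv:1501.02861.
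- [BBLM05] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Annals of Probability*, 2005.
- [Bou18] J. Bourgain. On a homogenization problem. *Journal of Statistical Physics*, 2018.
- [Che23] Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
- [GO11] A. Gloria and F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Annals of Probability*, 2011.
- [GS16] N. García Trillos and D. Slepčev. Continuum limit of total variation on point clouds. *Archive for Rational Mechanics and Analysis*, 2016.
- [HOS19] J. Hendrickx, A. Olshevsky and V. Saligrama. Graph resistance and learning from pairwise comparisons. *ICML*, 2019.
- [HSJ15] T. Hashimoto, Y. Sun and T. Jaakkola. Metric recovery from directed unweighted graphs. *AISTATS*, 2015. arXiv:1411.5720.
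- [JLYY11] X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 2011.
- [KL19] J. Kim and M. Lemm. On the averaged Green's function of an elliptic equation with random coefficients. *Archive for Rational Mechanics and Analysis*, 2019.
- [LA13] U. von Luxburg and M. Alamgir. Density estimation from unweighted k-nearest neighbor graphs: a roadmap. *NeurIPS*, 2013.
- [TL14] Y. Terada and U. von Luxburg. Local ordinal embedding. *ICML*, 2014.
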